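# ON WEAK SUBDIFFERENTIALS, RANDOMIZATION, AND THE ORACLE COMPLEXITY OF GLOBAL MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many weak subdifferentials must be evaluated in order to minimize a nonconvex function globally. The functions considered are 1-Lipschitz with respect to an arbitrary norm on $\mathbb R^n$ and have a global minimizer in the unit ball. Oracle calls are counted, and arithmetic operations are not. We construct a randomized method that finds an $\varepsilon$-minimizer with probability one and uses, in expectation, $O((n/\varepsilon)\log(1/\varepsilon))$ weak subdifferentials and polynomially many function values. For $n\ge120$ and $\varepsilon\le n^{-C}$, where $C$ is an absolute constant, this number of weak subdifferentials is optimal up to a constant factor among error-free methods using at most $\varepsilon^{-n/30}$ function values in expectation. Deterministic methods need at least $(2\varepsilon)^{-n}-1$ calls. Thus the weak subdifferential removes the exponential dependence on the dimension from the oracle complexity of Lipschitz minimization, but only if randomization is allowed.

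**Key words.** weak subdifferential, radial epiderivative, global optimization, oracle complexity, randomized cutting method

**AMS subject classifications.** 90C26, 49J52, 90C60, 68W20

**1. Introduction.** A subgradient of a convex function serves two purposes: it expresses optimality, and it excludes a halfspace from the search for a minimizer. The second property leads to the center of gravity method of Levin [13] and Newman [16], which reaches accuracy $\varepsilon$ in $\mathbb R^n$ with $O(n\log(1/\varepsilon))$ subgradients. This order is optimal for small $\varepsilon$ [15].

For nonconvex Lipschitz functions, every method that receives only local information needs $(\mathrm{const}/\varepsilon)^n$ oracle calls, even if it is randomized [15]. This applies in particular to the Clarke and limiting subdifferentials. Recent work on such functions has therefore concentrated on approximate stationary points [12, 20]. Randomization is known to be essential for that problem [6, 8, 11].

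Abstract convexity [19] replaces local information by global nonlinear minorants. The weak subdifferential of Azimov and Gasimov [1] uses cones for this purpose. Kasimbeyli and Mammadov [10] represented the radial epiderivative of [9] as the supremum of the weak subgradients and derived global optimality conditions without convexity. Dinc Yalcin and Kasimbeyli then developed a weak subgradient method and procedures for computing weak subgradients [4, 5]. Cutting methods with conic minorants go back to Piyavskii [17]. These works suggest that the weak subdifferential should do for nonconvex minimization what the subdifferential does in the convex case. We know of no earlier bound, polynomial in $n$ and $1/\varepsilon$, that confirms this for general Lipschitz functions.

The global definition of the weak subdifferential does not settle the question. A steep descent at an arbitrarily short distance from a point hides everything behind it. We use this effect to show that deterministic methods need exponentially many calls (Theorem 4.1).

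Our main result is that randomization overcomes the obstruction. Let $F$ be 1-Lipschitz for some norm, with a global minimizer in the unit ball. Theorem 4.2 gives a method that never errs and uses, in expectation, $O((n/\varepsilon)\log(1/\varepsilon))$ weak subdifferentials and $O((n/\varepsilon)^3\log^2(1/\varepsilon))$ function values. Theorem 4.3 gives a lower bound of the same order on the number of weak subdifferentials. It holds for every norm, for $n\ge3$ and $\varepsilon\le n^{-C}$, and for error-free methods using at most $\varepsilon^{-n/30}$ function values in expectation. For $n\ge120$ our method respects this budget, so the price of nonconvexity in this range is exactly a factor of order $1/\varepsilon$. As in [15], the results concern information. Our method handles an exponentially long list of points, and no bound on running time is claimed.

The upper bound rests on an inequality for radial epiderivatives at random points, which is a weighted variant of the rising sun lemma of Riesz [18]. The points are produced by the line-sampling step of Gilks, Roberts, and George [7]. The resulting Markov chain need not mix rapidly, and we use only its dissipation of entropy, an idea found in [2, 14]. The lower bound uses a max-stable random field [3], placed at a scale that the given method cannot detect. Small-scale constructions are used against local oracles in [8, 12].

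Section 2 recalls the weak subdifferential and defines the oracle model. Section 3 contains the probabilistic estimates for radial epiderivatives. The complexity bounds are proved in section 4, and section 5 discusses what remains open.

**2. Weak subdifferentials.** Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is an arbitrary norm on $\mathbb R^n$, and $B=\{x:\|x\|\le1\}$. We denote by $\mathcal F$ the class of functions $F:\mathbb R^n\to\mathbb R$ that are 1-Lipschitz for $\|\cdot\|$ and attain their infimum $F^*$ in $B$. Other Lipschitz constants and radii reduce to this case by scaling. The accuracy satisfies $0<\varepsilon\le1/2$.

**DEFINITION 2.1** (see [1, 10]). *A pair $(x^*,c)\in\mathbb R^n\times\mathbb R_+$ is a weak subgradient of $F$ at $x$ if*

$$F(z)-F(x)\ge\langle x^*,z-x\rangle-c|z-x|\quad\text{for all }z\in\mathbb R^n.\tag{2.1}$$

*These pairs form the weak subdifferential $\partial^wF(x)$.*

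For $F\in\mathcal F$ put

$$F^r(x;h)=\inf_{t>0}\frac{F(x+th)-F(x)}{t}.\tag{2.2}$$

This function of $h$ is positively homogeneous and 1-Lipschitz. Its epigraph is the closed conic hull of $\operatorname{epi}F-(x,F(x))$, so it is the radial epiderivative of [9, 10]. The next lemma is the Lipschitz case of [10, Theorem 4.6], for which we include a short proof.

**LEMMA 2.2.** *Let $F\in\mathcal F$ and $c\ge0$. Then $(x^*,c)\in\partial^wF(x)$ if and only if $\langle x^*,\cdot\rangle-c|\cdot|\le F^r(x;\cdot)$. Moreover,*

$$F^r(x;h)=\sup\{\langle x^*,h\rangle-c|h|:(x^*,c)\in\partial^wF(x)\}.\tag{2.3}$$

*Proof.* The first assertion follows from (2.1) and (2.2). Let $r=F^r(x;\cdot)$ have Euclidean Lipschitz constant $L$. Fix $h$ with $|h|=1$, a number $\eta>0$, and $\lambda\ge\max\{L,L^2/(2\eta)\}$. For $|u|=1$,

$$r(u)\ge r(h)-L|u-h|\ge r(h)-\eta-\lambda(1-\langle h,u\rangle).$$

Hence $(\lambda h,\lambda+\eta-r(h))$ is a weak subgradient, and its value at $h$ is $r(h)-\eta$. $\square$

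Thus $\partial^wF(x)$ and the continuous function $F^r(x;\cdot)$ determine each other, and we identify them as oracle answers.

**DEFINITION 2.3.** *A value query at $x\in\mathbb R^n$ returns $F(x)$. A subdifferential query returns $F(x)$ and $\partial^wF(x)$. A method chooses its next query, or stops with an output $\hat x$, as a Borel function of the previous answers and a random seed. It is deterministic if it ignores the seed. It is error-free if, for every $F\in\mathcal F$, it stops almost surely with $F(\hat x)\le F^*+\varepsilon$.*

The following example shows how little an answer may reveal.

*Example 2.4.* Let $X$ be a finite nonempty set and $F=-\min\{\operatorname{dist}(\cdot,X),2\varepsilon\}$. For $x\in X$ and small $t>0$ we have $F(x+th)=-t\|h\|$. Therefore $F(x)=0$ and $F^r(x;\cdot)=-\|\cdot\|$, whatever the other points of $X$ are.

We next describe when a deeper minimum can be inserted without changing any answer.

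**DEFINITION 2.5.** *A point $y\in B$ is concealed in a finished run of a method if*

(i) *$\|y-x\|\ge4\varepsilon$ whenever $x$ is the output or the point of a value query, and*

(ii) *$r(y-x)\le-8\varepsilon$ whenever a subdifferential query at $x$ returned the radial epiderivative $r$.*

**LEMMA 2.6.** *Let $F\in\mathcal F$ satisfy $|F|\le\varepsilon$, and let $y$ be concealed in a run on $F$. Then $F_y=\min\{F,\|\cdot-y\|-3\varepsilon\}$ belongs to $\mathcal F$, gives the same run with the same seed, and satisfies $F_y(\hat x)\ge F_y^*+2\varepsilon$.*

*Proof.* The function $F_y$ attains its minimum $-3\varepsilon$ at $y$, and $F_y(z)=F(z)$ if $\|z-y\|\ge4\varepsilon$. Condition (ii) implies $\|y-x\|\ge8\varepsilon$. So $F_y=F$ at all queried points and at $\hat x$.

Let $x$ be the point of a subdifferential query. If $\|z-y\|<4\varepsilon$, then

$$F(x)+F^r(x;z-x)\le\varepsilon-8\varepsilon+4\varepsilon\le F_y(z).$$

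Lemma 2.2 now gives $\partial^wF(x)\subset\partial^wF_y(x)$. The opposite inclusion holds because $F_y\le F$ with equality at $x$. $\square$

**3. Radial epiderivatives.** We first show that the situation of Example 2.4 cannot occur at all suitably chosen random points. The starting point is a one-dimensional inequality.

**LEMMA 3.1.** *Let $0<\theta\le1$ and $0<b\le2$, and let $f:[0,b]\to[\theta,\infty)$ be 1-Lipschitz. Put*

$$A=\{s\in(0,b]:f(s)/s\le f(t)/t\ \text{ for all }0<t\le s\}.$$

*Then*

$$\int_As^{n-1}f(s)^{-2n}\,ds\ \ge\ \frac\theta6\int_0^bs^{n-1}f(s)^{-2n}\,ds.\tag{3.1}$$

*Proof.* The function $f(t)/t$ is nonincreasing for $t\le\theta$, so $A$ contains all small $s>0$. Let

$$m(s)=\min_{0<t\le s}f(t)/t,\qquad g(s)=sm(s),\qquad\Phi(s)=s^ng(s)^{-2n}.$$

Then $g\le f$, with equality on $A$. The function $\Phi$ is Lipschitz on $(0,b]$, and $\Phi(0+)=0$.

Outside $A$ the function $m$ is locally constant, whence $\Phi'=-n\Phi/s$. Almost everywhere on $A$ we have $g'=f'$, whence

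$$\Phi'=n\Big(1-\frac{2sf'}{f}\Big)\frac\Phi s\le n\Big(1+\frac4\theta\Big)\frac\Phi s.$$

Since $\int_0^b\Phi'=\Phi(b)\ge0$, it follows that

$$\int_{(0,b]\setminus A}\frac\Phi s\,ds\le\Big(1+\frac4\theta\Big)\int_A\frac\Phi s\,ds.$$

Finally, $\Phi/s\ge s^{n-1}f^{-2n}$ with equality on $A$, and $2+4/\theta\le6/\theta$. $\square$

The next two results use the following setting.

*Assumption 3.2.* Let $F\in\mathcal F$, $0<\theta\le1$, and $a\in\mathbb R$ satisfy $F^*\ge a-2\theta$.

Let $\pi$ be the probability measure on $B$ with density proportional to

$$w(x)=\max\{F(x)-a,\theta\}^{-2n}.\tag{3.2}$$

For distinct $x,y\in B$ put $u=(x-y)/\|x-y\|$ and $b=\max\{s:y+su\in B\}$. Let $P_y(x,\cdot)$ be the law of $y+su$, where $s\in(0,b]$ has density proportional to $s^{n-1}w(y+su)$. In polar coordinates centered at $y$, this is the conditional law of $\pi$ given $u$.

We call the pair $(x,y)$ *low* if $F(y+su)<a+\theta$ for some $s\in[-4,2]$. We say that $x$ *excludes* $y$ if

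$$F(x)+F^r(x;y-x)\ge a.\tag{3.3}$$

Let $G_y$ be the set of $x\in B\setminus\{y\}$ such that $(x,y)$ is low or $x$ excludes $y$.

**LEMMA 3.3.** *Under Assumption 3.2, $P_y(x,G_y)\ge\theta/6$ for all distinct $x,y\in B$.*

*Proof.* Being low depends only on $y$ and $u$. So $P_y(x,G_y)=1$ if $(x,y)$ is low. Otherwise apply Lemma 3.1 to $f(s)=F(y+su)-a$. It suffices to show that $z=y+su$ excludes $y$ for every $s\in A$, that is,

$$F(z+t(y-z))-a\ge(1-t)f(s)\quad\text{for all }t>0.$$

For $t<1$ this is the definition of $A$. For $1\le t\le3$ the left side is positive, because $(1-t)s\in[-4,0]$ and the pair is not low. For $t\ge3$ the left side is at least $-2\theta$ and the right side is at most $-2\theta$. $\square$

The point sampled in Lemma 3.3 depends on $y$, so it might exclude nothing else. The following theorem removes this dependence.

**THEOREM 3.4.** *Let Assumption 3.2 hold, let $\mu$ be a finitely supported probability measure on $B$, and let $k=\lceil48n\theta^{-1}\log(3/\theta)\rceil$. Draw $x_0$ uniformly from $B$ and $x_j$ from $P_{y_j}(x_{j-1},\cdot)$, where the $y_j$ are independent with law $\mu$. Let $x=x_J$, with $J$ independent and uniform on $\{0,\dots,k-1\}$. If $y$ has law $\mu$ and is independent of $x$, then*

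$$\mathbf P(x\in G_y)\ge\theta/24.\tag{3.4}$$

*Proof.* Let $\nu_j$ be the law of $x_j$, and let $D$ denote relative entropy. By (3.2), $\nu_0\le(3/\theta)^{2n}\pi$. Every $P_y$ preserves $\pi$, so the same bound holds for all $\nu_j$. In particular,

$$0\le D(\nu_j\Vert\pi)\le2n\log(3/\theta).\tag{3.5}$$

The measure $\nu_jP_y$ has the directional marginal of $\nu_j$ and the radial conditional laws of $\pi$. The chain rule for relative entropy gives

$$D(\nu_j\Vert\pi)=D(\nu_j\Vert\nu_jP_y)+D(\nu_jP_y\Vert\pi).$$

The variational inequality $D(\nu\Vert\nu')\ge\int\varphi\,d\nu-\log\int e^\varphi d\nu'$, with $\varphi=-\mathbf 1_G$, yields $D(\nu\Vert\nu')\ge\nu'(G)/2-\nu(G)$. Hence, by Lemma 3.3,

$$D(\nu_j\Vert\nu_jP_y)\ge\theta/12-\nu_j(G_y).$$

Since $\nu_{j+1}=\int\nu_jP_y\,d\mu(y)$ and $D(\cdot\Vert\pi)$ is convex, we obtain

$$D(\nu_j\Vert\pi)-D(\nu_{j+1}\Vert\pi)\ge\frac\theta{12}-\int\nu_j(G_y)\,d\mu(y).$$

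Average over $j<k$. By (3.5), the average of the left side is at most $\theta/24$, which proves (3.4). $\square$

For the lower bound we need a random function whose radial epiderivative hides different directions independently. Let $\Pi$ be a Poisson process on $\mathbb R^3\times\mathbb R$ with intensity $e^{-s}\,dp\,ds$, and put

$$Z(v)=\inf_{(p,s)\in\Pi}\big(\|v-p\|_\infty-s\big),\qquad U=48e^{Z(0)}.\tag{3.6}$$

Fix $\tau>0$. The *tube* of $u\in\mathbb R^3$ is $\Theta(u)=\{tu:\tau/2\le t\le\tau\}+[-1,1]^3$. We call $u$ *blocked* if $\Pi$ has a point in $\Theta(u)\times[2-Z(0),3-Z(0)]$.

**LEMMA 3.5.** *The field $Z$ is stationary, almost surely finite, and 1-Lipschitz for $\|\cdot\|_\infty$. The variable $U$ is exponential with mean 1. Moreover, the following hold.*

(a) *If $u$ is blocked, then $Z(tu)\le Z(0)-1$ for some $t\in(0,\tau]$.*

(b) *Conditionally on $U$, vectors with $\tau\|u\|_\infty>8$ and pairwise disjoint tubes are blocked independently. Each fails to be blocked with probability at most $\exp(-\tau\|u\|_\infty U/300)$.*

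(c) *Every $u\ne0$ fails to be blocked with probability at most $300/(\tau\|u\|_\infty)$.*

*Proof.* The region $\{\|p\|_\infty-s\le z\}$ has intensity $e^z\int e^{-\|p\|_\infty}dp=48e^z$. This gives the law of $U$ and the finiteness of $Z(0)$. Stationarity, the Lipschitz property, and (a) follow from (3.6).

Conditionally on $Z(0)$, the points with $\|p\|_\infty-s>Z(0)$ still form a Poisson process with the original intensity. If $\tau\|u\|_\infty>8$, then $\|p\|_\infty>3$ on $\Theta(u)$, so the blocking region lies in this set. The tube has volume at least $2\tau\|u\|_\infty$. The blocking region therefore has intensity at least

$$2\tau\|u\|_\infty(e^{-2}-e^{-3})\,U/48\ge\tau\|u\|_\infty U/300.$$

This proves (b). Integration over $U$ gives (c), which is trivial when $\tau\|u\|_\infty\le8$. $\square$

**4. Main results.** We begin with deterministic methods. Evaluating $F$ on an $\varepsilon$-net of $B$ takes at most $(3/\varepsilon)^n$ value queries, and weak subdifferentials cannot improve the exponent.

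**THEOREM 4.1.** *Every deterministic error-free method makes at least $(2\varepsilon)^{-n}-1$ queries on some $F\in\mathcal F$.*

*Proof.* Suppose that the method always makes at most $T<(2\varepsilon)^{-n}-1$ queries. Answer its queries, up to $T$ of them, with the value $0$ and the radial epiderivative $-\|\cdot\|$. Let $X$ consist of the queried points and the output, if there is one. A comparison of volumes gives a point of $B$ at distance at least $2\varepsilon$ from $X$. So the function of Example 2.4 belongs to $\mathcal F$, has minimum $-2\varepsilon$, and produces these answers. On this function the method stops with an output of value $0$, a contradiction. $\square$

**THEOREM 4.2.** *There is an absolute constant $C_1$ with the following property. For every $n$, every norm, and every $0<\varepsilon\le1/2$, there is an error-free randomized method that makes on each $F\in\mathcal F$, in expectation, at most*

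$$C_1\frac n\varepsilon\log\frac1\varepsilon\ \text{ subdifferential queries and }\ C_1\Big(\frac n\varepsilon\Big)^3\log^2\frac1\varepsilon\ \text{ value queries.}\tag{4.1}$$

*Proof.* The method works in stages, each of which shortens an interval containing $F^*$. Part A describes a stage, part B bounds its length, and part C counts the queries.

A. We maintain a point $\hat x$ and numbers $\ell,\Delta$ such that

$$\ell\le F^*\le F(\hat x)\le\ell+\Delta.\tag{4.2}$$

Initially $\hat x=0$, $\ell=F(0)-1$, and $\Delta=1$. The method stops when $\Delta\le\varepsilon$.

At the start of a stage put $\theta=\Delta/5$ and $a=\ell+2\theta$, so that Assumption 3.2 holds. Choose a $(\theta/2)$-net $Y\subset B$ with at most $(5/\theta)^n$ points, set $S=Y$, and repeat the following round.

1. Draw $x$ and $y$ as in Theorem 3.4, with $\mu$ uniform on $S$ and with fresh randomness.
2. Put $u=(x-y)/\|x-y\|$, and evaluate $F(y+su)$ on a grid of $[-4,2]$ with spacing at most $\theta$. If a value below $a+2\theta$ is found, take its point as $\hat x$ and end the stage.
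3. Otherwise make a subdifferential query at $x$. Delete from $S$ every $z$ for which some $(x^*,c)\in\partial^wF(x)$ satisfies
$$F(x)+\langle x^*,z-x\rangle-c|z-x|>a-\theta/2.$$
If $S$ becomes empty, replace $\ell$ by $\ell+\theta$ and end the stage.

If the stage ends in step 2, then $F(\hat x)<\ell+4\theta$. If it ends in step 3, then (2.1) gives $F>a-\theta/2$ on $Y$, and hence $F^*\ge a-\theta$. In both cases (4.2) holds with $\Delta$ replaced by $4\Delta/5$. So the output is correct whenever the method stops.

B. Consider one round. Let $p(x)$ be the proportion of $y\in S$ for which $(x,y)$ is low, and let $p'(x)$ be the proportion excluded by $x$. Theorem 3.4 gives $\mathbf E(p+p')\ge\theta/24$.

Given $x$, step 2 ends the stage with probability at least $p(x)$. If it does not, then by (2.3) step 3 deletes every point excluded by $x$. Regard $S$ as empty once the stage has ended. The expected size of $S$ is then multiplied in each round by at most

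$$\mathbf E(1-p)(1-p')\le1-\tfrac12\mathbf E(p+p')\le1-\theta/48.$$

The stage therefore lasts more than $m$ rounds with probability at most $(5/\theta)^ne^{-m\theta/48}$. Its expected number of rounds is at most

$$1+\frac{48}\theta\Big(n\log\frac5\theta+1\Big).\tag{4.3}$$

C. The function $\log w$ is $(2n/\theta)$-Lipschitz. To sample from $P_y(x,\cdot)$, divide $(0,b]$ into $\lceil4n/\theta\rceil$ equal intervals and evaluate $w(y+su)$ at one point of each. This gives a step function within a factor $e$ of $w$. Rejection sampling then produces an exact sample with at most $e^2$ further values in expectation.

A round thus uses at most one subdifferential query and an expected $O(n^2\theta^{-2}\log(3/\theta))$ value queries. The values of $\theta$ decrease geometrically from stage to stage and all exceed $\varepsilon/5$. Summing with the help of (4.3) gives (4.1). $\square$

We turn to the lower bound for randomized methods.

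**THEOREM 4.3.** *There are absolute constants $c_0,C>0$ such that the following hold for every $n\ge3$, every norm, and every $0<\varepsilon\le n^{-C}$.*

(a) *Suppose that an error-free method makes at most $\varepsilon^{-n/30}$ value queries in expectation on each $F\in\mathcal F$. Then on some $F\in\mathcal F$ its expected number of subdifferential queries is at least $c_0(n/\varepsilon)\log(1/\varepsilon)$.*

(b) *Suppose that a method always makes at most $\varepsilon^{-n/30}$ value queries and $c_0/\varepsilon$ subdifferential queries. Then on some $F\in\mathcal F$ it returns $F(\hat x)>F^*+\varepsilon$ with probability at least $3/4$.*

*Proof.* Part A defines an ideal oracle, whose radial epiderivatives at distinct points are independent. Part B shows that it leaves a concealed point. Part C imitates it by a random member of $\mathcal F$, and part D concludes. We take $C$ large enough for all the estimates below.

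Use coordinates in an Auerbach basis, so that $\|x\|_\infty\le\|x\|\le\|x\|_1$. Then

$$Q=[-\tfrac14,\tfrac14]^2\times[0,\tfrac1{2n}]^{n-2}\subset B.$$

Put $\tau=1/(16\varepsilon)$, $q=\lfloor\varepsilon^{-1/4}\rfloor$, and

$$W=\lfloor10^{-6}(n-2)\tau\log q\rfloor,\qquad N=\lceil4\varepsilon^{-n/30}\rceil,\qquad T=W+N.$$

Truncate the given method: if it is about to exceed $W$ subdifferential queries or $N$ value queries, stop it with output $0$.

A. Take, independently, the field $Z$ of (3.6), an index $I$ uniform on $\{3,\dots,n\}$, and $\omega$ uniform on $[0,1)^n$. For parameters $\Lambda\ge K\ge1$, let $\Omega$ be the set of $v\in\mathbb R^n$ with $v_j\in\Lambda(\omega_j+\mathbb Z)$ for some $j$. Define

$$V(v)=\min\big\{2K+[Z(v_1,v_2,v_I)]_K,\ \operatorname{dist}_\infty(v,\Omega)\big\},\qquad R(h)=\inf_{t>0}\frac{V(th)-V(0)}{2t},$$

where $[\cdot]_K$ is truncation to $[-K,K]$. The field $V$ is stationary and 1-Lipschitz for $\|\cdot\|_\infty$, with values in $[0,3K]$.

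Call the field *regular* if $|Z(0)|\le K-1$ and $\operatorname{dist}_\infty(0,\Omega)\ge3K$. Choose first $K$ and then $\Lambda$ so that regularity fails with probability at most $1/(100T)$. For a regular field $V(0)=2K+Z(0)\ge K$, and Lemma 3.5(a) gives

$$(h_1,h_2,h_I)\text{ is blocked}\ \Longrightarrow\ R(h)\le-\frac1{2\tau}=-8\varepsilon.\tag{4.4}$$

Function values will be supplied by

$$M(x)=e^{-|x|^2}\Big(-\kappa_0+\kappa_1\sum_{|\alpha|\le T}g_\alpha x^\alpha\Big),$$

where the $g_\alpha$ are independent standard normal variables. Put $\zeta=1/(400nT)$. Choose first $\kappa_0>0$ and then $\kappa_1>0$ so small that, for some fixed $\eta>0$, with probability at least $0.99$,

$$|M|\le\frac\varepsilon2,\qquad\operatorname{Lip}_\infty M\le\frac{\zeta K}{2\Lambda},\qquad M(x)\ge M(0)+\eta\ \text{ for }\|x\|\ge\tfrac12.\tag{4.5}$$

By polynomial interpolation, the values of $M$ at any $T$ distinct points have a nondegenerate Gaussian law.

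Let $V_1,\dots,V_T$ be independent copies of $V$, independent of $M$, and let $R_t$ correspond to $V_t$. At the $t$th distinct queried point $x_t$, the *ideal oracle* returns $M(x_t)$ and, if asked, $R_t$.

B. We claim that there is a fixed finite set $\mathcal Y\subset Q$ such that, with probability at least $0.9$, the ideal run conceals a point of $\mathcal Y$.

Put $d=1/(2nq)$ and $H=\tau d/8$. Then $d\ge8\varepsilon$ and $H>1$. We call the elements of $\mathcal A=\{0,d,\dots,(q-1)d\}$ *letters*. Let $\bar y$ be uniform on $[-\frac14,\frac14]^2$ and independent of the run, and let $\mathcal Y=\{\bar y\}\times\mathcal A^{n-2}$.

Let $z_1,z_2,\dots$ be the distinct points of the subdifferential queries. There are at most $W$ of them. Ideal function values carry no information about the fields. Hence the field attached to $z_s$ is a fresh copy of $V$, independent of the seed, $M$, $\bar y$, and the fields attached to $z_1,\dots,z_{s-1}$. Denote its index by $I_s$, and put

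$$\rho_s=\|\bar y-(z_{s,1},z_{s,2})\|_\infty,\qquad u_s(\alpha)=(\bar y_1-z_{s,1},\ \bar y_2-z_{s,2},\ \alpha-z_{s,I_s}).$$

Since $\bar y$ is independent of $z_s$,

$$\mathbf P(\rho_s\le r)\le16r^2,\qquad\mathbf E(1/\rho_s)\le8.\tag{4.6}$$

Call a letter $\alpha$ *steep* at step $s$ if $|\alpha-z_{s,I_s}|>H\rho_s$. Distinct letters that are not steep give disjoint tubes. Indeed, suppose that $\|tu_s(\alpha)-t'u_s(\alpha')\|_\infty\le2$ with $t,t'\in[\tau/2,\tau]$. The first two coordinates give $|t-t'|\rho_s\le2$. The third then gives $2\ge\tau d/2-2H=2H$, which is impossible.

Call a step *exceptional* if $\tau\rho_s\le8$, or if $u_s(\alpha)$ is not blocked for some steep $\alpha$. By (4.6) and Lemma 3.5(c), an exceptional step occurs with probability at most

$$W\Big(\frac{1024}{\tau^2}+\frac{2400q}{\tau H}\Big)=O\big(n^2\varepsilon^{1/2}\log(1/\varepsilon)\big)\le0.01.\tag{4.7}$$

At step $s$, *strike* the letter $\alpha$ from coordinate $I_s$ if $\tau\rho_s>8$, $\alpha$ is not steep, and $u_s(\alpha)$ is not blocked. Let $m_i$ count the letters not yet struck from coordinate $i$. Initially $m_i=q$.

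Condition on $\bar y$, on the past, on $I_s=i$, and on the variable $U$ of the new field. By Lemma 3.5(b), the new count $m_i'$ stochastically dominates a binomial variable with parameters $m_i$ and $p=1-e^{-\beta U}$, where $\beta=\tau\rho_s/300$. Hence $\mathbf E(m_i'+1)^{-1}\le((m_i+1)p)^{-1}$, and Jensen's inequality gives

$$\mathbf E(m_i'+1)^{-1/2}\le(m_i+1)^{-1/2}p^{-1/2}.$$

Averaging over $U$, we have

$$\mathbf Ep^{-1/2}\le1+\frac1\beta\int_0^\infty\big((1-e^{-z})^{-1/2}-1\big)\,dz=1+\frac{2\log2}\beta\le1+\frac{600}{\tau\rho_s}.$$

Averaging also over $I_s$ shows that $(m_i+1)^{-1/2}e^{-\Gamma}$ is a supermartingale, where

$$\Gamma=\sum_s\frac{600}{(n-2)\tau\rho_s}$$

is summed over the steps made so far.

By (4.6) and the choice of $W$, the final value of $\Gamma$ has mean at most $(\log q)/160$. So $\Gamma\le(\log q)/8$ with probability at least $0.95$. At the end of the run, Markov's inequality gives, for each $i$,

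$$\mathbf P\big(m_i+1\le\sqrt q,\ \Gamma\le(\log q)/8\big)\le q^{-1/2}q^{3/8}=q^{-1/8}.$$

We have $nq^{-1/8}\le0.01$. Together with (4.7), this shows that with probability at least $0.9$ all fields are regular, no step is exceptional, and every $m_i$ exceeds $\sqrt q-1$.

On this event, (4.4) shows that every $y\in\mathcal Y$ made of unstruck letters satisfies Definition 2.5(ii). The number of such points is at least

$$(\sqrt q-1)^{n-2}\ge\varepsilon^{-(n-2)/9}\ge\varepsilon^{-n/27}>N+1.$$

They are $8\varepsilon$-separated, so the output and each value query violate Definition 2.5(i) for at most one of them. Thus some point of $\mathcal Y$ is concealed. By Fubini's theorem we can fix $\bar y$ so that the probability remains at least $0.9$. This proves the claim.

C. We now construct a random $F\in\mathcal F$, independent of the seed, such that $|F|\le\varepsilon$ and the law of the run on $F$ is within $0.05$ of the law of the ideal run in total variation.

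Let $\sigma>0$ be small, let $\delta=\sigma^2$, and let $\xi$ be uniform on $[0,1)^n$. Divide $\mathbb R^n$ into cubic cells with vertices in $\sigma(\xi+\mathbb Z^n)$. Define a continuous map $\psi$ coordinatewise as follows. A coordinate at distance at least $\zeta\sigma$ from the grid is sent to the midpoint of its grid interval, and the map is affine on the remaining intervals. Then

$$\operatorname{Lip}_\infty\psi\le1/(2\zeta),\qquad\|\psi(x)-x\|_\infty\le\sigma.$$

Give each cell $E$ an independent copy $V_E$ of $V$, and put

$$F(x)=M(\psi(x))+\tfrac12\min\{\delta V_E(x/\delta),\ \operatorname{dist}_\infty(x,\partial E)\},\qquad x\in E.\tag{4.8}$$

The second term is $\frac12$-Lipschitz on $\mathbb R^n$ for $\|\cdot\|_\infty$ and takes values in $[0,3K\delta/2]$. Under (4.5) the first term is $K/(4\Lambda)$-Lipschitz. For small $\sigma$, (4.5) also gives $|F|\le\varepsilon$ and $F>F(0)$ outside $B$. Hence $F\in\mathcal F$. If (4.5) fails, we take $F=0$ instead.

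Call $x\in E$ *central* if $\operatorname{dist}_\infty(x,\partial E)\ge2\zeta\sigma$, and write $x^\sigma$ for the center of $E$. Suppose that (4.5) holds, that $x$ is central, and that the translated field $V=V_E(x/\delta+\cdot)$ is regular. We show that, for small $\sigma$,

$$F(x)=M(x^\sigma)+\tfrac12\delta V(0),\qquad F^r(x;\cdot)=R.\tag{4.9}$$

If $\zeta\sigma\ge(2\Lambda+3K)\delta$, then $F(x+\delta v)=M(x^\sigma)+\delta V(v)/2$ whenever $\|v\|_\infty\le2\Lambda$. So, for $\|h\|_\infty=1$, the quotients

$$\frac{F(x+\delta th)-F(x)}{\delta t}\quad\text{and}\quad\frac{V(th)-V(0)}{2t}$$

agree for $t\le2\Lambda$. The ray meets $\Omega$ at some $t\in(0,\Lambda]$, and there both quotients are at most $-V(0)/(2\Lambda)$. For $t\ge2\Lambda$ both are at least

$$-\frac{V(0)+K}{4\Lambda}\ge-\frac{V(0)}{2\Lambda}.$$

Their infima therefore agree, which proves (4.9).

Consider the *hybrid oracle* that always answers with the right sides of (4.9). For a new point in a previously visited cell, it uses an auxiliary independent copy of $V$. Its answers do not involve the fields of unvisited cells. By stationarity, the translated fields $V_1,V_2,\dots$ that it uses are independent copies of $V$, independent of the seed, $\xi$, and $M$.

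To compare it with the ideal oracle, append dummy value queries so that exactly $T$ distinct points are queried. Condition on the seed, $\xi$, and $V_1,\dots,V_T$. For both oracles, $x_t$ is then the same Borel function of the earlier returned values $v_1,\dots,v_{t-1}$. Let $\phi_{x_1,\dots,x_T}$ be the Gaussian density of $(M(x_1),\dots,M(x_T))$ at fixed distinct points. Multiplying the successive conditional densities, we see that $v=(v_1,\dots,v_T)$ has density

$$\phi_{x_1(v),\dots,x_T(v)}(v)$$

in the ideal run. In the hybrid run, on the set where the visited cells are distinct, it has density

$$\phi_{x_1(v)^\sigma,\dots,x_T(v)^\sigma}\big(v_1-\tfrac12\delta V_1(0),\dots,v_T-\tfrac12\delta V_T(0)\big).$$

For each fixed $v$, the cells are distinct for small $\sigma$, and the second density tends to the first as $\sigma\to0$. By Scheffé's lemma and dominated convergence, the hybrid joint law of the seed, $\xi$, the fields, and $v$ converges in total variation to the ideal one.

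In the ideal run the queried points are independent of $\xi$. They are all central with probability at least $1-4n\zeta T=0.99$, and they lie in distinct cells with probability tending to 1. All fields are regular with probability at least $0.99$. Thus in the hybrid run these three events and (4.5) hold together with probability at least $0.97-o(1)$. When they hold, (4.9) shows that the hybrid run is the true run on $F$. A sufficiently small $\sigma$ gives the required bound $0.05$.

D. To prove (a), suppose that the expected number of subdifferential queries is at most $W/4$ on every member of $\mathcal F$. By Markov's inequality, the run on the random $F$ is not truncated with probability at least $1/2$. By parts B and C, it conceals a point of $\mathcal Y$ with probability at least $0.85$.

Since $\mathcal Y$ is finite, there are a realization $F$ and a point $y\in\mathcal Y$ such that, with positive probability, the run is not truncated and conceals $y$. By Lemma 2.6, the method then errs on $F_y$ with positive probability. This contradiction proves (a), because $W/4\ge c_0(n/\varepsilon)\log(1/\varepsilon)$ for a suitable $c_0$.

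For (b), take $W=\lfloor\tau/48000\rfloor$ instead. Parts A and C apply unchanged. Let $y$ be uniform on $Q$ and independent of the run. By (4.4), (4.6), and Lemma 3.5(c), the ideal run fails to conceal $y$ with probability at most

$$0.01+\frac{2400W}\tau+(N+1)(16n\varepsilon)^n\le0.1.$$

By part C and Lemma 2.6, the method errs on the random function $F_y$ with probability at least $0.85$. The same holds for some realization of $F_y$. $\square$

Together, the last two theorems determine the complexity at high accuracy.

**COROLLARY 4.4.** *There is an absolute constant $C$ such that the following holds for every norm, $n\ge120$, and $0<\varepsilon\le n^{-C}$. Fix a budget between $\varepsilon^{-4}$ and $\varepsilon^{-n/30}$ for the expected number of value queries. Among error-free methods that respect this budget on $\mathcal F$, the least worst-case expected number of subdifferential queries lies between two positive absolute multiples of*

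$$\frac n\varepsilon\log\frac1\varepsilon.$$

*Proof.* For large $C$, the number of value queries in (4.1) is at most $\varepsilon^{-4}$. Apply Theorems 4.2 and 4.3(a). $\square$

**5. Conclusions.** The representation (2.3) of Kasimbeyli and Mammadov supports a cutting method of polynomial oracle complexity for every Lipschitz function with a minimizer in a known ball. The center of gravity of the convex theory is replaced by a random point, and no deterministic rule can take its place. In the setting of Corollary 4.4, the number of weak subdifferentials needed exceeds the number of subgradients needed in the convex case by a factor of order exactly $1/\varepsilon$.

Three questions remain open. We have not determined the least possible number of function values. The matching lower bound is proved only for $\varepsilon\le n^{-C}$. Finally, for methods that may err with small probability, Theorem 4.3(b) shows that the factor $1/\varepsilon$ persists in that range, but it does not show that the whole of $(n/\varepsilon)\log(1/\varepsilon)$ is necessary.
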